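# A nonperturbative master stability function for large random parameter mismatches in nearly regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillators that differ strongly from one another have no common trajectory about which to linearize. We construct a master stability function for this situation. We consider analytic oscillators with independent random parameters, for example uniform on an interval of any width. The networks are undirected, with $N$ nodes, nearly equal degrees and large effective degree $d$. The synchronous state is a possibly chaotic attractor of the infinite all-to-all system, on which each oscillator's state is a Lipschitz function of its parameters. For $d\gg\log N$, our function, evaluated on the Laplacian spectrum, gives the exact growth rate of transverse perturbations in the large-network limit. When this rate is negative, we prove that with high probability the nonlinear network, started near the synchronous state, keeps every node near it forever. This holds if $d\gg\sqrt N$, or if $d\gg\log^3N$ and the network is vertex-transitive. Counterexamples show that neither $\log N$ nor the exponent $1/2$ can be lowered.

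## I. Introduction

The master stability function (MSF) of Pecora and Carroll [1] splits the synchronization problem for identical oscillators in two. One computes a function from the dynamics alone, and then evaluates it at the Laplacian eigenvalues. Parameter mismatches obstruct both steps, since they destroy the synchronous solution and couple the Laplacian modes. Yet mismatches can stabilize synchronization [2,3], so it matters whether such a splitting survives when they are large.

Earlier work falls into four groups. (i) Refs. [4,5] expand in the mismatches. Nazerian, Panahi and Sorrentino [6], whose paper is our starting point, describe the second-order change in stability by a curvature contribution function of pairs of Laplacian eigenvalues. They assume that all states stay near their average and, for most models, that the Jacobians are constant. (ii) Exact linear analyses exist when the oscillators share a solution or form synchronous groups [3,7,8]. For a prescribed placement of the mismatches, however, the spectrum alone does not determine stability [9]. (iii) Nonlinear results for large heterogeneity are known at sufficiently strong coupling [10]. (iv) Mean-field theory describes the onset of coherence in networks of large degree through a population-averaged response and the network eigenvalues [11,12]. Graphon methods prove the persistence of steady and phase-locked states [13,14]. This group is the closest to our approach.

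In this paper we apply the idea of an averaged response [11] to a coherent state with arbitrary time dependence. This gives an MSF that needs no expansion in the mismatches, no constant Jacobians and no closeness of the states to their average. For independent random mismatches on nearly regular undirected networks with $d\gg\log N$, Theorem 1 shows that its sign decides whether the linearized dynamics is stable uniformly in network size. Our main result, Theorem 2, proves nonlinear synchronization of every node for all time, under a stronger condition on the network. We also show that some such condition is necessary.

## II. Results

### A. Parametric Mismatches of Arbitrary Size

Consider the network
$$\dot x_i=F(x_i,r_i)-\sigma\sum_jL_{ij}H(x_j),\qquad i=1,\dots,N,$$
where $x_i\in\mathbb R^m$ and $L$ is a symmetric Laplacian with nonnegative link weights. Choose $\kappa\ge\sigma\max_iL_{ii}$ and put $P=I-\sigma L/\kappa$. Then $P$ is symmetric and nonnegative, its rows sum to one, and
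$$\dot x_i=f(x_i,u_i,r_i),\qquad u_i=\sum_jP_{ij}H(x_j),\tag{1}$$
with $f=F-\kappa H+\kappa u$.

We study Eq. (1) for arbitrary real analytic $f$ and $H$. This includes the frequency mismatches of Refs. [2,6], for which $f=r[F(x)-\kappa H(x)+\kappa u]$. Some coordinates of $x$ may be angles, in which case boundedness and compactness are meant modulo their periods.

**Parameters.** We take $r_i=\psi(g_i)$, where the $g_i$ are independent standard Gaussian vectors and $\psi$ is bounded and Lipschitz. The uniform law on any box is of this form. We write $\nu$ for the law of $r_i$, $J$ for its support, and $\langle\varphi\rangle=\int\varphi\,d\nu$.

**Networks.** Define the effective degree and the transverse coupling matrix by
$$d=\Big(\max_i\sum_jP_{ij}^2\Big)^{-1},\qquad Q=P-\mathbf 1\mathbf 1^\top/N .$$
An unweighted network with degrees in $[n-\Delta,n]$ and $\kappa=\sigma n$ has $1/d\le1/n+(\Delta/n)^2$. In the regular case $d=n$.

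We have $Q\mathbf 1=0$ and $\|Q\|\le1$. Each row of $Q$ has Euclidean norm at most $d^{-1/2}$ and absolute sum at most $2$. The eigenvalues of $Q$ are $0$ and the numbers $\mu=1-\zeta/\kappa$, where $\zeta$ runs over the $N-1$ transverse eigenvalues of $\sigma L$.

We let $N\to\infty$ with $f,H,\nu$ fixed, so that $\sigma$ scales inversely with the degree. We assume that the spectrum of $Q$ converges in Hausdorff distance to a compact set $S\ni0$, as it always does along a subsequence.

Below, "w.h.p." means with probability tending to one, and $o(1)$ is meant in probability. Constants $C,c>0$ do not depend on $N$. For network vectors, $\|\cdot\|$ is the Euclidean norm, $\|x\|_\infty=\max_i|x_i|$, and $Q$ acts on the node index.

**The synchronous state.** A *profile* is a continuous map $X:J\to\mathbb R^m$. Distances between profiles are measured in the supremum norm. The infinite all-to-all population obeys
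$$\partial_tX(t,r)=f(X(t,r),U(t),r),\qquad U(t)=\langle H(X(t))\rangle.\tag{2}$$

**Standing assumption.** *$\mathcal A$ is a nonempty, closed and bounded set of profiles with a common Lipschitz constant. It is forward invariant and asymptotically stable under Eq. (2): solutions starting near $\mathcal A$ stay near it and approach it uniformly.*

The network is synchronized when $x_i\approx X(r_i)$ for all $i$ and some $X\in\mathcal A$. Nodes with similar parameters then move together wherever they are located, while dissimilar nodes may be far apart. This is a form of generalized synchronization [15].

The assumption does not require small mismatches or regular motion. For example, suppose that $H(x)=x$, that all fields $F(\cdot,r)$ point strictly into one ball, and that $\kappa$ exceeds their Lipschitz constants there. Two nodes with the same input then converge exponentially, up to a distance $C|r-r'|$. Hence the profiles with values in the ball and a large enough Lipschitz bound form such a set.

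**The master stability function.** Along a solution $X$ in $\mathcal A$, let $A(t,r)$, $B(t,r)$ and $D(t,r)$ be the Jacobians $\partial_xf$, $\partial_uf$ and $\partial_xH$. The master equation is
$$\partial_t\xi(t,r)=A(t,r)\,\xi(t,r)+\mu B(t,r)\,\langle D(t)\xi(t)\rangle.\tag{3}$$
Let $\Phi^X_\mu(T)$ be its propagator on $L^2(\nu)$ from time $0$ to time $T$. Define
$$\Lambda(\mu)=\lim_{T\to\infty}\frac1T\log\sup_{X(0)\in\mathcal A}\|\Phi_\mu^X(T)\|,\qquad\Lambda_*=\max_{\mu\in S}\Lambda(\mu).\tag{4}$$
By submultiplicativity the limit exists and equals the infimum over $T$. Thus $\Lambda$ is upper semicontinuous and the maximum is attained. Taking the worst trajectory is the usual way to exclude bubbling [16]. The function $\Lambda$ does not involve $P$. For identical oscillators, Eq. (3) is the equation of Ref. [1].

To compare with Ref. [6], suppose that the Jacobians are constant in time: $\partial_xF=F_0+\epsilon rF_1$ and $\partial_xH=H_0$, with $\langle r\rangle=0$ and $\langle r^2\rangle=1$. At $\epsilon=0$, the operator in Eq. (3) acts as $F_0-\zeta H_0$ on constants and as $F_0-\kappa H_0$ on functions of mean zero.

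Let the rightmost eigenvalue $z$ of the first matrix be simple, unique up to conjugation, and to the right of the spectrum of the second. Denote its left and right eigenvectors by $w,v$, with $w^*v=1$. Multiplication by $r$ sends constants to functions of mean zero, so second-order perturbation theory gives
$$\Lambda(1-\zeta/\kappa)=\operatorname{Re}z+\epsilon^2\operatorname{Re}\big[w^*F_1(z-F_0+\kappa H_0)^{-1}F_1v\big]+O(\epsilon^3).$$
The coefficient of $\epsilon^2$ is the curvature contribution function of Ref. [6] at the pair $(\zeta,\kappa)$.

### B. Growth of the Transverse Perturbations

Write $[\varphi]$ for the block diagonal matrix with blocks $\varphi(r_i)$. The input in Eq. (1) is the sum of a common mean field and the transverse field $QH(x)$. With the mean field regarded as given, the homogeneous part of the equation for $w_i=x_i-X(t,r_i)$ is
$$\dot w=[A]w+[B]\,Q\,[D]\,w.\tag{5}$$
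Let $\Gamma_N(T)$ be the norm of its propagator from $0$ to $T$, maximized over $X(0)\in\mathcal A$.

**Theorem 1.** *Let $d/\log N\to\infty$. For every $\bar\Lambda>\Lambda_*$ there is a constant $C$ such that, for each fixed $T>0$,*
$$e^{\Lambda_*T}-o(1)\le\Gamma_N(T)\le Ce^{\bar\Lambda T}+o(1).$$
*Consequently, $\Lambda_*<0$ if and only if there are $C,\gamma>0$ such that w.h.p. $\Gamma_N(t)\le Ce^{-\gamma t}$ for all $t\ge0$.*

**Proof.** We first show that the mismatches average out between two factors of $Q$.

The matrix Hoeffding inequality [17, Theorem 1.3] states the following. If $Y_j$ are independent, centered, symmetric $N\times N$ matrices and $Y_j^2\preceq M_j^2$ for deterministic symmetric $M_j$, then
$$\Pr\Big\{\Big\|\sum_jY_j\Big\|\ge s\Big\}\le2N\exp\Big(-\frac{s^2}{8\|\sum_jM_j^2\|}\Big).$$
Let $q_j$ be the columns of $Q$, and let $|\varphi-\langle\varphi\rangle|\le1$. Take $M_j=q_jq_j^\top$ and $Y_j=(\varphi(r_j)-\langle\varphi\rangle)M_j$. Since $\sum_jM_j^2\preceq Q^2/d$, we obtain
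$$\big\|Q[\varphi]Q-\langle\varphi\rangle Q^2\big\|=o(1).\tag{6}$$
This extends entrywise to matrix-valued $\varphi$. By taking a finite net, it holds uniformly on any bounded equicontinuous family.

*Upper bound.* Fix $\Lambda'\in(\Lambda_*,\bar\Lambda)$. For each $\mu\in S$ there is a time $T_\mu$ with $\sup_X\|\Phi_\mu^X(T_\mu)\|<e^{\Lambda'T_\mu}$, and this inequality persists for nearby $\mu$. Compactness and submultiplicativity give $\|\Phi^X_\mu(t)\|\le Ce^{\Lambda't}$ on a neighborhood of $S$. Taking $\mu=0$ gives the same bound, for all $r\in J$, for the propagator $G(t,s,r)$ of $A(\cdot,r)$.

Let $\|w(0)\|=1$, $v=Q[D]w$, and $K(t,s)=D(t)G(t,s)B(s)$. Variation of constants gives
$$w(t)=[G(t,0)]w(0)+\int_0^t[G(t,s)B(s)]\,v(s)\,ds.\tag{7}$$
Apply $Q[D(t)]$ to both sides. The integrand becomes $Q[K(t,s)]Q[D(s)]w(s)$. For $s\le t\le T$ and $X(0)\in\mathcal A$, the kernels $K(t,s)$ are bounded and equicontinuous in $r$, and $\|w(s)\|\le e^{CT}$. Hence Eq. (6) yields
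$$v(t)=a(t)+\int_0^t\langle K(t,s)\rangle\,Qv(s)\,ds,\qquad\|a(t)\|\le Ce^{\Lambda't}+o(1).$$

This equation decouples in an orthonormal eigenbasis of $Q$. Consider a component $v^k$ with eigenvalue $\mu_k$, and put $\xi^k(t)=\int_0^tG(t,s)B(s)v^k(s)\,ds$. Then $v^k=a^k+\mu_k\langle D\xi^k\rangle$. So $\xi^k$ solves Eq. (3) with forcing $Ba^k$ and zero initial value. Summing over $k$ with Minkowski's inequality,
$$\|v(t)\|\le\|a(t)\|+C\int_0^te^{\Lambda'(t-s)}\|a(s)\|\,ds .$$
Equation (7) now gives $\|w(T)\|\le C(1+T)^2e^{\Lambda'T}+o(1)$, which proves the upper bound.

*Lower bound.* Let $\mu\in S$ be nonzero. Take unit eigenvectors $\phi$ of $Q$ with eigenvalues $\mu_N\to\mu$. Let $\xi$ solve Eq. (3) with continuous initial data, and set $w_i=\phi_i\,\xi(t,r_i)$. Since $\phi=Q\phi/\mu_N$, Eq. (6) gives, uniformly on $[0,T]$,
$$Q[D]w=\mu\,\phi\otimes\langle D\xi\rangle+o(1),\qquad\|w\|^2=\langle|\xi|^2\rangle+o(1).$$
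Thus $w$ solves Eq. (5) up to $o(1)$. Continuous functions are dense in $L^2(\nu)$, so $\Gamma_N(T)\ge\|\Phi_\mu^X(T)\|-o(1)$.

For $\mu=0$, support $w$ on one node $i$ and evolve it by $G(t,0,r_i)$. The error in Eq. (5) is $O(d^{-1/2})$, and the $r_i$ become dense in $J$. The same inequality follows.

Since the limit in Eq. (4) is an infimum, $\sup_X\|\Phi_\mu^X(T)\|\ge e^{\Lambda(\mu)T}$. This proves the lower bound. The last assertion follows from the two bounds and the submultiplicativity of $\Gamma_N$. ∎

### C. Synchronization of the Nonlinear Network

The state $x_i=X(t,r_i)$ does not solve Eq. (1). Its residual has Euclidean norm of order $\sqrt{N/d}$, which may diverge. Theorem 1 controls only this norm, whereas linearization requires every single node to stay close. The next theorem closes this gap.

**Theorem 2.** *Let $\Lambda_*<0$ and $d/\log^3N\to\infty$. Suppose that one of the following holds:*

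*(a) the networks are vertex-transitive, meaning that the permutations preserving $P$ act transitively on the nodes;*

*(b) $N\max_i(P^{2k})_{ii}=o(d)$ for some fixed $k\ge1$.*

*Then for every $X_0\in\mathcal A$ and $\eta>0$ there is $\delta>0$ such that the following holds w.h.p. Every solution of Eq. (1) with*
$$x_i(0)=X_0(r_i)+e_i,\qquad\|e\|_\infty\le\delta,\qquad\|e\|\le\delta\sqrt d,$$
*exists for all $t\ge0$ and satisfies*
$$\sup_{t\ge0}\ \inf_{Z\in\mathcal A}\ \max_i|x_i(t)-Z(r_i)|\le\eta,\qquad\sup_{t\ge0}\ \max_{i,j}|u_i(t)-u_j(t)|\le\eta .$$

Condition (b) holds with $k=1$ whenever $d/\sqrt N\to\infty$. It also holds when all entries of some fixed power of $P$ are $O(1/N)$.

The proof treats the possibly chaotic mean field as an external drive. For a fixed drive, the transverse field at each node is a Lipschitz function of the mismatches, and so it concentrates. The driven network forgets its past in a time of order $\log N$. It therefore suffices to control finitely many drives of that duration.

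By Theorem 1, fix $T$ so that $\Gamma_N(T)\le1/4$ w.h.p. and $\sup_X\|\Phi_0^X(T)\|\le1/4$. Let $\mathcal M$ be the set of parameter vectors $r\in J^N$ with $\Gamma_N(T)\le1/4$.

A *$\delta$-orbit* is a pair $(X,U)$ on a time interval starting at $0$, with $U$ piecewise continuous and
$$\partial_tX=f(X,U,r),\qquad X(0)\in\mathcal A,\qquad|U-\langle H(X)\rangle|\le\delta .$$

**Lemma 1.** *For each $\eta>0$ there is $\delta>0$ with the following property. On any subinterval of length at most $T$, every $\delta$-orbit is $\eta$-close, in both $X$ and $U$, to a solution of Eq. (2) in $\mathcal A$.*

**Proof.** By Gronwall's inequality, it suffices to keep $X(t)$ within a prescribed distance $\eta_1$ of $\mathcal A$. Choose $\eta_2<\eta_1$ and $T_1$ so that exact solutions starting within $\eta_2$ of $\mathcal A$ stay within $\eta_1/2$, and are within $\eta_2/2$ at time $T_1$. For small $\delta$, a $\delta$-orbit drifts less than $\eta_2/2$ from such a solution in time $T_1$. Repeat on successive intervals of length $T_1$. ∎

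We next consider the driven network
$$\dot x_i=f(x_i,u_i,r_i),\qquad u=b(t)+v,\qquad v=QH(x).\tag{8}$$
A node is *in the tube* of $(X,U)$ if $|x_i-X(t,r_i)|\le\eta_*$ and $|u_i-U|\le\eta_*$. The next lemma fixes the radius $\eta_*$.

**Lemma 2.** *There are $\eta_*,\delta_*,\gamma,C>0$ with the following property. Let $x,x'$ solve Eq. (8) with data $(r,b)$ and $(r',b')$, where $r\in\mathcal M$. Suppose that all their nodes lie in the tube of one $\delta_*$-orbit during $[s,t]$. Then $z=x-x'$ satisfies*
$$\|z(t)\|\le C\Big(e^{-\gamma(t-s)}\|z(s)\|+\|r-r'\|+\int_s^te^{-\gamma(t-t')}\|b-b'\|\,dt'\Big).\tag{9}$$
*The same holds for a single node, with $Q=0$ and arbitrary $r,r'\in J$.*

**Proof.** Given $\eta_*\le1$, take $\delta_*$ from Lemma 1. On an interval of length at most $T$, let $Z$ be the nearby solution in $\mathcal A$. Evaluate $A_i,B_i,D_i$ along $Z$ at $r_i$.

Both $x_i$ and $x_i'$ lie within $2\eta_*+C|r_i-r_i'|$ of $Z(t,r_i)$. Both inputs lie within $2\eta_*$ of $\langle H(Z)\rangle$. Since $z_i$ and $u_i-u_i'$ are bounded, the mean value theorem gives
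$$\dot z_i=A_iz_i+B_i(u_i-u_i')+O\big(\eta_*|z_i|+\eta_*|u_i-u_i'|+|r_i-r_i'|\big),$$
$$H(x_i)-H(x_i')=D_iz_i+O\big(\eta_*|z_i|+|r_i-r_i'|\big),$$
with constants independent of $\eta_*$. As $\|Q\|\le1$, we may write
$$\dot z=\big([A]+[B]Q[D]+E(t)\big)z+h(t),$$
where $\|E\|\le C\eta_*$ and $\|h\|\le C(\|r-r'\|+\|b-b'\|)$.

For small $\eta_*$, the propagator of this linear equation has norm at most $1/2$ over each interval of length $T$. It is bounded over shorter intervals. Variation of constants gives Eq. (9). For a single node, use $\|\Phi_0^Z(T)\|\le1/4$ in place of $r\in\mathcal M$. ∎

The single-node case has two consequences for a $\delta_*$-orbit. First, comparing $X(\cdot,r)$ with $X(\cdot,r')$ shows that $X(t)$ is Lipschitz in $r$, with a uniform constant. Second, suppose that $\dot y=f(y,u,r)$, and that $|y(s)-X(s,r)|$ and $\sup|u-U|$ are below a small constant. By continuity $y$ never leaves the tube, and
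$$|y(t)-X(t,r)|\le Ce^{-\gamma(t-s)}|y(s)-X(s,r)|+C\int_s^te^{-\gamma(t-t')}|u-U|\,dt'.\tag{10}$$

**Lemma 3.** *For each small $\lambda>0$ there is $c>0$ such that the following holds for large $N$. Let $(X,U)$ be any deterministic $\delta_*$-orbit on $[0,\tau]$, with $\tau\le N$. The solution of Eq. (8) with $b_i=U$ and $x_i(0)=X(0,r_i)$ satisfies*
$$\Pr\Big\{r\in\mathcal M\ \text{and}\ \sup_{t\le\tau}\|v(t)\|_\infty>\lambda\Big\}\le e^{-cd}.$$

**Proof.** Let $\Omega_t$ be the set of $g=(g_1,\dots,g_N)$ for which $r\in\mathcal M$ and $\|v\|_\infty\le\lambda$ on $[0,t]$. On $\Omega_t$ all nodes stay in the tube, by Eq. (10). Lemma 2 and the bound on the rows of $Q$ give
$$|v_i(t;g)-v_i(t;g')|\le Cd^{-1/2}\|g-g'\|\qquad(g,g'\in\Omega_t).$$
Extend each coordinate of $v_i(t)$ to all $g$, keeping its Lipschitz constant. An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2\ell^2}$ [18, Theorem 5.6].

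Suppose that $\Pr(\Omega_t)\ge1/2$. Then $m_i=\mathbb E[v_i(t)\mid\Omega_t]$ lies within $Cd^{-1/2}$ of the mean of the extension. We claim that $\max_i|m_i|\to0$, uniformly in $t$ and in the orbit.

In case (a), $\Omega_t$ and the law of $g$ are invariant under the symmetries of $P$. Hence all $m_i$ are equal. Since $\sum_iv_i=0$, they vanish.

In case (b), let $x_i'(s)=X(s,r_i)$ and $q(s)=QH(x'(s))$. Independence and $Q\mathbf 1=0$ give $\mathbb E|q_i|^2\le C/d$. The vector $x'$ solves Eq. (8) with $b_i'=U-q_i$, and it lies in the tube.

Put $a_i(s)=\mathbb E[\,|v_i(s)|\,1_{\Omega_t}]$ for $s\le t$. We have $v=q+Q(H(x)-H(x'))$, so Eq. (9) gives
$$\|a(s)\|\le\mathbb E\big[\|v(s)\|1_{\Omega_t}\big]\le C\sqrt{N/d}.$$
The entries of $Q$ are bounded in absolute value by those of $\hat P=P+\mathbf 1\mathbf 1^\top/N$. Thus Eq. (10) gives, entrywise,
$$a(s)\le Cd^{-1/2}\mathbf 1+C\hat P\int_0^se^{-\gamma(s-s')}a(s')\,ds'.$$
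Now $\hat P^k=P^k+(2^k-1)\mathbf 1\mathbf 1^\top/N$, and its $i$th row has norm at most $2^k(P^{2k})_{ii}^{1/2}$. Iterating $k$ times and using the Cauchy–Schwarz inequality,
$$|m_i|\le2a_i(t)\le C_kd^{-1/2}+C_k\big(N(P^{2k})_{ii}/d\big)^{1/2}\to0 .$$
This proves the claim.

Consequently, whenever $\Pr(\Omega_t)\ge1/2$,
$$\Pr\big(\Omega_t\cap\{\|v(t)\|_\infty>\lambda/2\}\big)\le CNe^{-c\lambda^2d}.$$
Hoeffding's inequality gives the same bound for $\Pr\{\|v(0)\|_\infty>\lambda\}$.

In the tube we have $|\dot v_i|\le C$. Therefore $\Omega_t\cap\{\|v(t)\|_\infty\le\lambda/2\}\subset\Omega_{t+c\lambda}$. Advance from $0$ to $\tau$ in $O(N/\lambda)$ such steps. The total probability lost is $O(N^2\lambda^{-1}e^{-c\lambda^2d})$. Since $d\gg\log N$, this preserves $\Pr(\Omega_t)\ge1/2$ at every step and proves the lemma. ∎

**Proof of Theorem 2.** We may take $\eta$ small and prove the bounds with $C\eta$ in place of $\eta$. Let $\delta_1\le\min(\eta,\delta_*)$ be given by Lemma 1 for $\eta$. Choose $\lambda$ a small multiple of $\delta_1$, and then $\delta$ a small multiple of $\lambda$. The constants $C$ below do not depend on these choices. Put $T_N=\gamma^{-1}\log N$.

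*Step 1: a finite set of drives.* Suppose that, at time $t$, all nodes of a solution of Eq. (1) lie in a fixed bounded set containing all tubes. Since $P$ has norm one for $\|\cdot\|_\infty$, Picard iteration extends the solution holomorphically to a disc of radius $2h$ about $t$. Both $h$ and the bound on the extension are independent of $N$.

The mean field $U=N^{-1}\sum_jH(x_j)$ therefore has an expansion $U(t+h\theta)=\sum_nc_n\theta^n$ with $|c_n|\le C2^{-n}$. Truncate it at degree $\lceil2\log_2N\rceil$, and round the coefficients to multiples of $N^{-2}$. For large $N$, the error on $0\le\theta\le1$ is at most $1/N$.

Let $\mathcal U$ consist of all functions on $[0,T_N]$ pieced together from such rounded polynomials on consecutive intervals of length $h$. There are $O(\log N)$ pieces, each with $O(\log N)$ coefficients taking $N^{O(1)}$ values. Thus $\mathcal U$ is a deterministic set with
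$$|\mathcal U|\le\exp(C\log^3N).$$
Also fix a finite $\eta$-net $\mathcal Y\subset\mathcal A$ containing $X_0$.

*Step 2: the good event.* The following statements hold together w.h.p.

1. We have $r\in\mathcal M$, and the transverse field of the state $(X_0(r_i))_i$ is at most $\lambda/4$ at every node.
2. The empirical law of the $r_i$ integrates every 1-Lipschitz function with error at most $\lambda$.
3. For each $Y\in\mathcal Y$ and $\hat U\in\mathcal U$, let $\hat X$ be the profile driven by $\hat U$ from $Y$. As long as $(\hat X,\hat U)$ is a $\delta_*$-orbit, the corresponding solution $\hat x$ of Lemma 3 has $\|\hat v\|_\infty\le\lambda/4$.

The first follows from Theorem 1 and Hoeffding's inequality, and the second from the law of large numbers. The third follows from Lemma 3 and a union bound, because $d\gg\log^3N$. The rest of the proof is deterministic.

*Step 3: a first exit.* Take a solution of Eq. (1) as in the theorem. Let $U$ be its mean field, let $v=QH(x)$, and let $X$ be the profile driven by $U$ from $X_0$. Let $t_*$ be the largest time up to which $\|v\|_\infty\le\lambda$ and $(X,U)$ is a $\delta_1$-orbit. Both inequalities are strict at time zero.

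Up to $t_*$, Eq. (10) gives $|x_i-X(t,r_i)|\le C\lambda$, and Lemma 1 keeps $X(t)$ within $\eta$ of $\mathcal A$. It therefore suffices to show that $t_*=\infty$.

The profiles $X(t)$ are uniformly Lipschitz, so statement 2 gives $|U-\langle H(X)\rangle|\le C\lambda<\delta_1$. Hence, if $t_*$ is finite, then $\|v(t_*)\|_\infty=\lambda$.

*Step 4: comparison.* Let $s=\max(0,t_*-T_N)$. If $s=0$, take $Y=X_0$. Otherwise take $Y\in\mathcal Y$ within $2\eta$ of $X(s)$. By Step 1, some $\hat U\in\mathcal U$, shifted to start at $s$, is within $1/N$ of $U$ on $[s,t_*]$.

By Eq. (10), $\hat X$ stays within $C\eta$ of $X$ on this interval. So $(\hat X,\hat U)$ is a $\delta_*$-orbit, and statement 3 applies. By Eq. (10) again, both $x$ and $\hat x$ lie in the tube of $(X,U)$. Lemma 2 with $r=r'$ gives
$$\|x(t_*)-\hat x(t_*)\|\le Ce^{-\gamma(t_*-s)}\|x(s)-\hat x(s)\|+CN^{-1/2}.$$
If $s=0$, the first term is at most $C\delta\sqrt d$. If $s>0$, it is at most $CN^{-1}\sqrt N$. In both cases,
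$$\|v(t_*)\|_\infty\le\lambda/4+Cd^{-1/2}\|x(t_*)-\hat x(t_*)\|\le\lambda/4+C\delta+CN^{-1/2}<\lambda .$$
This contradiction shows that $t_*=\infty$. ∎

### D. Phase-Locked Loops with Mismatched Frequencies and Filters

As an example with large mismatches, consider third-order phase-locked loops in a rotating frame,
$$\dot\theta_i=\kappa\rho\sin\alpha_i+\kappa y_i,\qquad\ddot y_i+2\beta\dot y_i+\omega_i^2y_i=\omega_i^2\sum_jP_{ij}\sin(\theta_j-\theta_i).$$
This is Eq. (1) with $H=(\cos\theta,\sin\theta)$ and $r=(\omega,\alpha)$. We take $r$ uniform on $[R,2R]\times[-\alpha_0,\alpha_0]$, with $0\le\alpha_0\le\pi/4$, and set $\rho=\langle\cos\alpha\rangle$. Let $\mathcal A$ be the circle of locked profiles $\theta=\alpha+\text{const}$, $y=-\rho\sin\alpha$, $\dot y=0$.

For identical loops, the characteristic polynomial is $s^3+2\beta s^2+\omega^2s+\zeta\omega^2$. It is stable exactly when $0<\zeta<2\beta$. Thus, for $\beta<\kappa<2\beta$, identical loops are unstable on every bipartite network, whatever their common parameters.

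**Proposition 1.** *If $0<\kappa<2\beta$ and $R$ is large enough, then $\mathcal A$ satisfies the standing assumption, and $\Lambda(\mu)<0$ for all $\mu\in[-1,1)$.*

Theorems 1 and 2 therefore give stability on all the networks they cover that have $1\notin S$, including bipartite ones.

**Proof.** Put $\kappa_\alpha=\kappa\rho\cos\alpha\in[\kappa/2,\kappa]$ and
$$\chi(s,r)=\frac{\kappa_\alpha\omega^2}{s^3+2\beta s^2+\omega^2s+\kappa_\alpha\omega^2}.$$
The denominator is a stable polynomial. Hence the operator in Eq. (3) is a stable multiplication operator plus a term of rank at most two. As it is bounded and constant in time, $\Lambda(\mu)$ is the largest real part in its spectrum.

By symmetry in $\alpha$, its spectrum in $\operatorname{Re}s\ge0$, in either $L^2(\nu)$ or the space of profiles, consists of the zeros of $(1-\mu\chi_1)(1-\mu\chi_2)$. Here
$$\chi_1=\rho^{-1}\langle\chi\cos\alpha\rangle,\qquad\chi_2=\rho^{-1}\langle\chi\cos\alpha\tan^2\alpha\rangle .$$
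Both are bounded in modulus by the weighted average $\rho^{-1}\langle|\chi|\cos\alpha\rangle$.

For imaginary $s$, put $t=|s|^2/\omega^2$. Then
$$|\chi|^{-2}=(1-2\beta t/\kappa_\alpha)^2+|s|^2(1-t)^2/\kappa_\alpha^2 .$$
If $0<|s|\le R/\sqrt2$, this is at least $1+t\big(\omega^2/(4\kappa_\alpha^2)-4\beta/\kappa_\alpha\big)$, which exceeds $1$ when $R^2>16\beta\kappa$.

If $|s|>R/\sqrt2$, then $|\chi|=O(R^{-1/2})$ unless $|t-1|<R^{-1/2}$. That event has probability $O(R^{-1/2})$, and $|\chi|$ is bounded on it because $\kappa<2\beta$.

For large $R$ we thus have $|\chi_1|,|\chi_2|<1$ on the imaginary axis away from $0$. Also $\chi_1(0)=1$ and $0\le\chi_2(0)<1$. By the maximum principle, there is no spectrum in $\operatorname{Re}s\ge0$ for $-1\le\mu<1$.

For $\mu=1$ the only such point is $s=0$. It is a simple eigenvalue, since $\chi_1'(0)=-1/(\kappa\rho^2)\ne0$, and it corresponds to rotation along $\mathcal A$. So $\mathcal A$ is a normally attracting circle of equilibria. ∎

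This example also shows that Theorem 1 fails for $d=o(\log N)$. Take $\alpha_0=0$, $\beta<\kappa<2\beta$, and $\vartheta<1$ with $\kappa(1+\vartheta)>2\beta$. Let
$$P=\vartheta P_0+(1-\vartheta)\mathbf 1\mathbf 1^\top/N,$$
where $P_0$ is the random walk on disjoint copies of the complete bipartite graph $K_{n,n}$. Let $n\to\infty$ with $n=o(\log N)$. Then $d\sim n/\vartheta^2$, $S=\{-\vartheta,0,\vartheta\}$ and $\Lambda_*<0$.

For each fixed $p>0$ we have $p^{2n}N/(2n)\to\infty$. So w.h.p. some copy has all its $\omega_i=R+o(1)$. The vector equal to $\pm1$ on the two sides of that copy, and zero elsewhere, is an eigenvector of $Q$ with eigenvalue $-\vartheta$. It carries the unstable mode of identical loops, up to an error $o(1)$. Hence $\Gamma_N(T)\ge e^{cT}-o(1)$.

### E. Layered Networks

Conditions (a) and (b) of Theorem 2 cannot simply be dropped. A weak bias caused by the mismatches can grow from one layer of a network to the next, as in the string instability of vehicle platoons [19].

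**Proposition 2.** *For each $c<1/2$ there is a system of the form (1), satisfying the standing assumption, with $d\ge N^c$ and $\Lambda_*<0$, that behaves as follows. All its solutions converge to an equilibrium $x^*$, and $\|x^*\|_\infty\to\infty$ in probability.*

**Proof.** Fix an integer $a\ge4$. Take $f=-x+r(1-u)$ and $H(x)=x$, with $r$ uniform on $[a/2,3a/2]$. Equation (2) has the stable equilibrium $X(r)=r/(1+a)$, with mean $U_0=a/(1+a)$. The MSF is $\Lambda(\mu)=\max(-1,-1-a\mu)$.

*The network.* Put $b=16a^2$ and $p=1/(b+1)$. For $M\to\infty$, let $\varepsilon=(3/a)^M$ and $n=\lceil(a/2)^{2M}\rceil$. Use layers $V_0,\dots,V_M$ with $|V_j|=nb^j$.

Each node spreads weight $p$ evenly over the previous layer and weight $1-p$ over the next. A node of $V_0$ spreads its unused weight $p$ over $V_0$. A node of $V_M$ spreads $1-p-\varepsilon$ over $V_M$ and gives the remaining $\varepsilon$ to itself. The resulting $P$ is symmetric.

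The part of $P$ between layers has norm at most $2\sqrt{p(1-p)}\le1/(2a)$, and the rest is positive semidefinite. Thus $P\succeq-I/(2a)$ and $\Lambda_*\le-1/2$. The network equation is $\dot x=r-(I+[r]P)x$. Its matrix is similar to $I+[r]^{1/2}P[r]^{1/2}\succeq I/4$, so all solutions converge to one equilibrium $x^*$.

We have $d\sim(a^2/9)^M$, while $N$ is of order $(4a^4)^M$. Hence $d\ge N^c$ for large $M$, if $a$ is large enough.

*The equilibrium.* By Chebyshev's inequality, w.h.p. every layer average of $r$ is within $\vartheta=M(2/a)^M=o(\varepsilon)$ of $a$. Suppose that $\|x^*\|_\infty$ is below a fixed bound, and let $y_j$ be the average of $x^*-U_0$ over $V_j$. Averaging $x_i^*=r_i(1-u_i)$ gives
$$y_j=-a\big[py_{j-1}+(1-p)y_{j+1}\big]+O(\vartheta),\qquad0<j<M .$$
Therefore
$$|y_{j+1}|\le\frac{1+1/b}{a}|y_j|+\frac1b|y_{j-1}|+O(\vartheta).$$
By induction, $|y_j|\le C(2/a)^j+C\vartheta$. In particular, $y_{M-1}$ and $y_M$ are $o(\varepsilon)$.

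On the last layer we then have $u_i=U_0+\varepsilon(x_i^*-U_0)+o(\varepsilon)$, so
$$x_i^*=\frac{r_i-\varepsilon r_i(r_i-a)}{1+a}+o(\varepsilon).$$
Averaging gives $y_M=-\varepsilon\operatorname{Var}(r)/(1+a)+o(\varepsilon)$, which contradicts $y_M=o(\varepsilon)$. ∎

## III. Conclusions

Can dynamics still be separated from topology when the mismatches are large? For independent random mismatches on nearly regular undirected networks of large degree, the answer is yes. One finds an attractor of Eq. (2), computes $\Lambda$ from Eq. (3), and evaluates it on the spectrum. Repeating this for different laws $\nu$ shows how heterogeneity moves each transition, in either direction.

This differs from Refs. [4–6] in that no expansion is made, and in that Theorem 2 controls the inhomogeneous and nonlinear terms. Proposition 2 shows that stability of the homogeneous part alone is not enough. In contrast with Refs. [13,14], the synchronous state may be chaotic and the networks need not have a graphon limit.

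The results have several limits. They are asymptotic in the degree, and they do not cover directed networks or broad degree distributions. When $\Lambda(1)\ge0$, as for periodic or chaotic motion, the condition $\Lambda_*<0$ requires a spectral gap. For $\Lambda_*>0$ we prove unbounded linear amplification as $N$ grows, but not a positive Lyapunov exponent at fixed $N$. Finally, we do not know whether $\log^3N$ in Theorem 2 can be replaced by $\log N$.
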